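\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nrep}{n_{\mathsf{rep}}}
\newcommand{\ncon}{n_{\mathsf{con}}}
\allowdisplaybreaks

\title{Minimax Rates for Forward-Only Gaussian Linear Regression\\
with Repeated Sampling in Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradient descent avoids the backward pass and can partly make up for the
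lost information by using each training sample $\ell$ times. We determine the best
performance of any method with this budget, both when the repetitions are
consecutive and when samples can be replayed in an arbitrary, data-dependent
order. The setting is the $d$-dimensional linear model with Gaussian design,
$\ell$ at most a small constant times $d$, and a small target prediction error
$\delta$. If the signal strength is bounded and the design covariance is unknown,
with condition number at most $\kappa\in[2,e^d]$, the minimax sample size is of order
\[
\frac{d^2}{\ell\delta}+\frac{d^3}{\ell^2}\log\Big(1+\frac{\kappa\ell}{d\delta}\Big)
\]
in both cases. Forward-only learning can thus lose a factor $(d/\ell)^2\log\kappa$
against least squares, and no replay schedule prevents this. The order of the
repetitions does matter for strong signals. For well-conditioned design, signal
strength $R\in[1,e^d]$ adds a term of order $(d^2/\ell)\log R$ if repetitions are
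consecutive, but only $(d^2/\ell^2)\log R$ with replay. All bounds match up to
absolute constants.
\end{abstract}

\section{Introduction}

Backpropagation needs a backward pass through the model, for which no convincing
biological mechanism is known. This has led to the study of learning rules that
use forward passes only. A prominent example is forward gradient descent (FGD)
\cite{baydin}, which replaces the gradient by a random direction multiplied by
the derivative in that direction. The basic statistical question is how many
additional training samples such rules need.

The question is best understood for independent observations from the linear model
\begin{equation}\label{eq:model}
Y_k=X_k^\top\theta_\star+\varepsilon_k,\qquad k=1,\dots,n,
\end{equation}
with $\theta_\star\in\R^d$. Least squares has prediction error of order $d/n$. For
well-conditioned design, FGD attains $d^2/n$ up to a logarithmic factor
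\cite{bos}, and no sequential method with two queries per sample does better than
$d^2/n$ \cite{shk}. Dexheimer and Schmidt-Hieber \cite{dsh} analyzed FGD($\ell$),
which makes $\ell$ consecutive updates on each sample,
\begin{equation}\label{eq:fgd}
\theta_{k,r}=\theta_{k,r-1}+\alpha_k(Y_k-X_k^\top\theta_{k,r-1})\,
X_k^\top\xi_{k,r}\,\xi_{k,r},\qquad r=1,\dots,\ell .
\end{equation}
Here $\theta_{k,0}=\theta_{k-1,\ell}$ and the $\xi_{k,r}$ are independent standard
normal vectors. For bounded covariates and $\ell\le d$ they obtained the rate
$d^2/(\ell n)$. This suggests that giving up the backward pass costs a factor
$d/\ell$.

The bound in \cite{dsh} also depends on two quantities that do not affect the
prediction error of least squares. These are the condition number $\kappa$ of
$\Sigma=\E[X_1X_1^\top]$ and the initial error, which for $\theta_0=0$ is the
signal strength $\theta_\star^\top\Sigma\theta_\star$. It is not clear whether
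these dependencies come from the particular rule \eqref{eq:fgd} or from the lack
of a backward pass. Moreover, repetitions need not be consecutive. One can run
$\ell$ epochs, replay old samples, or select samples by a curriculum. Epochs are
compared with FGD($\ell$) by simulation in \cite{dsh}, where the theory of epochs
and of sample selection is left open.

We study these questions from the minimax point of view. A learner may evaluate
the linear model $\ell+1$ times on each sample, which is what \eqref{eq:fgd}
requires. It is otherwise unrestricted in memory and computation. For Gaussian
design, $\ell\le c_0d$ and target error $\delta\le c_0$, with $c_0$ a small
absolute constant, our contributions are as follows.
\begin{itemize}
\item For unknown $\Sigma$, $2\le\kappa\le e^d$ and signal strength at most one,
the optimal sample size is of order
\[
\frac{d^2}{\ell\delta}+\frac{d^3}{\ell^2}\log\Big(1+\frac{\kappa\ell}{d\delta}\Big).
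\]
The lower bound holds for every adaptive order of the forward passes. The upper
bound is attained with consecutive repetitions, by partially whitening the inputs
and then running an averaged variant of FGD($\ell$).
\item For $\kappa=2$ and signal strength at most $R\in[1,e^d]$, the optimal
sample size is of order
\[
\frac{d^2}{\ell\delta}+\frac{d^2}{\ell}\log R\quad\text{(consecutive repetitions)},
\qquad
\frac{d^2}{\ell\delta}+\frac{d^2}{\ell^2}\log R\quad\text{(arbitrary order)}.
\]
Spacing out the repetitions can therefore save a factor $\ell$ in sample size.
\end{itemize}

The closest work in terms of technique is the lower bound of Rajaraman and Han
\cite{rh} for bandit convex optimization. We borrow three ideas from it. The
target is hidden behind an unknown linear map, knowledge of this map is measured
by a partial trace of the posterior Fisher information, and estimation is shown
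to require information in many directions. In \cite{rh} every query has fresh
additive noise, and the trace of the information grows at most linearly. In our
model the information can grow exponentially, and a new query can be combined
with old queries of the same sample. We handle the first point with a
log-determinant potential, a device familiar from linear bandits \cite{aps}. The
second point is the main difficulty. We resolve it by occasionally giving the
learner a random hint, which reveals a useful combination of its own queries. If
that combination is unexpectedly informative, then revealing it lowers the
expected potential by enough to pay for the query.

Regression from a few coordinates of each sample was studied in \cite{css}. The
quantity $d^3/\ell^2$ appears in \cite{aks} for estimating a covariance matrix
from independent random projections. That lower bound does not apply here,
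because our queries are adaptive and prediction does not require estimating
$\Sigma$. For a leading eigenvector and two adaptive measurements per sample, a
lower bound of order $d^2$ is given in \cite{sar}. For quadratic bandits, not
knowing the Hessian costs only a constant factor asymptotically \cite{yu}. Sample
reuse is permitted in the zeroth-order lower bounds of \cite{xy}, which concern
the total number of queries to nonconvex objectives. Experiments in \cite{dalm}
show that decorrelating the inputs speeds up perturbation-based learning.

Section~\ref{sec:model} defines the learners and the estimators. The results are
stated and discussed in Section~\ref{sec:main}, and Section~\ref{sec:conc}
concludes. Appendix~\ref{app:lower} proves the lower bounds and
Appendix~\ref{app:upper} the upper bounds.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\preceq$ for the
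Loewner order, $\I$ for the identity matrix and $e_i$ for the standard basis
vectors. For positive definite $Q$ and a vector or matrix $A$, let
$\|A\|_Q^2=\tr(A^\top QA)$. The letters $c,C$ denote positive absolute constants
that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide
absolute constants only. Minima and maxima are denoted by $\wedge$ and $\vee$.

\section{Mathematical Model and Estimators}\label{sec:model}

Let $\cP(\kappa,R)$ be the class of models \eqref{eq:model} in which
$X_k\sim\cN(0,\Sigma)$ and $\varepsilon_k\sim\cN(0,\sigma^2)$ are independent and
\[
\kappa^{-1}\I\preceq\Sigma\preceq\I,\qquad
\theta_\star^\top\Sigma\theta_\star\le R,\qquad \sigma^2\le1 .
\]
The prediction error of an estimator is
$\cE(\widehat\theta)=(\widehat\theta-\theta_\star)^\top\Sigma(\widehat\theta-\theta_\star)$.
Its expectation is the mean squared prediction error.

A \emph{forward pass} on sample $k$ with weights $w\in\R^d$ returns $X_k^\top w$.
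Covariates can be accessed in no other way, and each sample admits at most
$\ell+1$ forward passes. We distinguish two kinds of learners.
\begin{itemize}
\item A \emph{replay learner} sees all labels at the start. It chooses the sample
and the weights of each pass as measurable functions of all earlier observations
and of its internal randomness.
\item A \emph{consecutive learner} receives the samples and their labels one at a
time. It also chooses all weights adaptively, but never returns to an earlier
sample.
\end{itemize}
FGD($\ell$) is a consecutive learner, because passes at
$\theta_{k,0},\xi_{k,1},\dots,\xi_{k,\ell}$ determine all updates in
\eqref{eq:fgd}. A loss value together with one directional derivative costs two
passes. Up to a factor two in the budget, replay learners thus include FGD and
two-point zeroth-order methods with $\ell$ epochs.

Let $\nrep(\delta,\kappa,R)$ be the smallest $n$ for which some replay learner
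satisfies $\PP(\cE(\widehat\theta)\le\delta)\ge2/3$ for all models in
$\cP(\kappa,R)$. Define $\ncon(\delta,\kappa,R)$ in the same way for consecutive
learners, so that $\nrep\le\ncon$. Learners know $\kappa$ and $R$, but not
$\Sigma$, $\theta_\star$ or $\sigma$.

\subsection{Estimators}\label{sec:est}

Our estimators consist of three procedures, each run on fresh samples. Split the
coordinates into at most $3d/\ell$ blocks of size at most
$s=\lfloor(\ell+1)/2\rfloor$. Let $n_0=\lceil C_0d\rceil$ for a large absolute
constant $C_0$. The learner maintains a positive definite matrix $\Gamma$,
initially $\I$, and works with $\widetilde X_k=\Gamma^{-1/2}X_k$. One coordinate
of $\widetilde X_k$ costs one forward pass. The covariance of $\widetilde X_k$ is
$A=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$.

\emph{A whitening round.} For every ordered pair of blocks, estimate the
corresponding block of $A$ by its empirical version from $n_0$ samples. Let
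$\widehat A$ be the symmetrized result and update
\begin{equation}\label{eq:white}
\Gamma\leftarrow\Gamma^{1/2}\big(\widehat A+\tfrac14\I\big)\Gamma^{1/2},
\end{equation}
unless the right-hand side fails to be positive definite. A round uses at most
$Cd^3/\ell^2$ samples. Repeating it is a form of the recursive preconditioning
in \cite{klsu}.

\emph{A batch with $E\le s$ epochs.} Assign $n_0$ samples to every block. For each
sample, measure and store the coordinates of $\widetilde X_k$ in its block. Let
$\widehat X_k$ be the vector with these entries and zeros elsewhere. Then repeat
$E$ times
\begin{equation}\label{eq:batch}
\theta\leftarrow\theta+\frac1{n_0}\Gamma^{-1/2}
\sum_{k\in\text{batch}}(Y_k-X_k^\top\theta)\widehat X_k .
\end{equation}
A batch uses at most $Cd^2/\ell$ samples and at most $s+E\le\ell+1$ passes per
sample. For $E=1$ it can be run by a consecutive learner. Iterations in which the
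transposed design matrix is replaced by a surrogate are known in tomography as
unmatched backprojection \cite{zg}.

\emph{Averaged FGD($\ell$).} With independent $\xi_{k,r}\sim\cN(0,\Gamma^{-1})$, set
\begin{equation}\label{eq:avg}
\theta_k=\theta_{k-1}+\frac1{9d^2}\sum_{r=1}^\ell(Y_k-X_k^\top\theta_{k-1})\,
X_k^\top\xi_{k,r}\,\xi_{k,r},\qquad
\overline\theta=\frac1{n_1}\sum_{k=0}^{n_1-1}\theta_k .
\end{equation}
In contrast to \eqref{eq:fgd}, the $\ell$ forward gradients are evaluated at the
same point, and the iterates are averaged as in \cite{pj,bm}.

\section{Prediction error}\label{sec:main}

Throughout, $c_0>0$ is a sufficiently small absolute constant. The assumption
$1\le\ell\le c_0d$ implies in particular that $d$ is large. The first result
determines the cost of an unknown design covariance.

\begin{theorem}\label{thm:cond}
Let $1\le\ell\le c_0d$ and $2\le\kappa\le e^d$. For $a>0$ define
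\[
\psi_a(n)=1\wedge\frac{d^2}{\ell n}\Big(1+\kappa\exp\Big(-\frac{an\ell^2}{d^3}\Big)\Big).
\]
There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(i)] For every replay learner there is a model in $\cP(\kappa,1)$ under which
$\cE(\widehat\theta)\ge c\,\psi_C(n)$ with probability at least $3/4$.
\item[(ii)] Some consecutive learner satisfies $\cE(\widehat\theta)\le C\psi_c(n)$
with probability at least $3/4$ under every model in $\cP(\kappa,1)$.
\end{enumerate}
Consequently, for $0<\delta\le c_0$,
\begin{equation}\label{eq:main}
\nrep(\delta,\kappa,1)\asymp\ncon(\delta,\kappa,1)\asymp
\frac{d^2}{\ell\delta}+\frac{d^3}{\ell^2}\log\Big(1+\frac{\kappa\ell}{d\delta}\Big).
\end{equation}
\end{theorem}

The optimal learning curve has three phases. For $n\lesssim d^3/\ell^2$ the
minimax error is $1\wedge\kappa d^2/(\ell n)$. Once this rate is nontrivial, it is
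attained by \eqref{eq:avg} with $\Gamma=\I$, so no adaptive choice of directions
improves on isotropic random ones. In the second phase the factor $\kappa$ decays
exponentially in $n\ell^2/d^3$. It disappears after order $(d^3/\ell^2)\log\kappa$
samples, and from then on the rate is $d^2/(\ell n)$. For comparison, the leading
term of the bound in \cite{dsh} is of order $\kappa^2d^2/(\ell n)$ when the bound
on $\|X_1\|^2$ and $\tr\Sigma$ are both of order $d$.

For constant $\delta$ and $\kappa\ge(d/\ell)^2$, the sample size \eqref{eq:main}
is of order $(d^3/\ell^2)\log\kappa$, whereas least squares needs order $d$
samples. With $\ell=1$ and $\kappa=d^2$, for example, order $d^3\log d$ samples
are necessary. The total budget $n(\ell+1)$ of forward passes is of order
$(d^3/\ell)\log\kappa$ in this regime. More repetitions then reduce both the
sample size and the total budget.

Part (i) applies to every curriculum that selects samples from labels and forward
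passes. With constant $\ell$, no such rule reaches the rate $d/n$. The proposal in
\cite{dsh} to pick a covariate that is well aligned with the perturbation can
therefore reach this rate only if inspecting the candidates is not counted.

By Theorem~\ref{thm:cond}, the order of the repetitions is irrelevant when the
signal strength is bounded. This is no longer so for strong signals.

\begin{theorem}\label{thm:space}
Let $1\le\ell\le c_0d$, $0<\delta\le c_0$ and $1\le R\le e^d$. Then
\[
\ncon(\delta,2,R)\asymp\frac{d^2}{\ell\delta}+\frac{d^2}{\ell}\log R,
\qquad
\nrep(\delta,2,R)\asymp\frac{d^2}{\ell\delta}+\frac{d^2}{\ell^2}\log R .
\]
For $(d/\ell)^2\le\kappa\le e^d$, the same formulas hold for
$\ncon(\delta,\kappa,R)$ and $\nrep(\delta,\kappa,R)$ after adding
$(d^3/\ell^2)\log\kappa$ to both right-hand sides.
\end{theorem}

For $\kappa=2$ and constant $\delta$, the ratio $\ncon/\nrep$ is of order
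$\ell\wedge(1+\log R)$. At $R=e^\ell$ every consecutive learner needs order $d^2$
samples, while order $d^2/\ell$ samples suffice with replay.

The following heuristic explains why the two theorems differ. Halving the residual
of one regression problem takes about $d^2$ products of a residual with an input
coordinate. A sample can supply order $\ell^2$ such products, if half of its
passes measure coordinates and half measure residuals. Whitening amounts to about
$d$ regression problems, so $\ell/2$ different residuals are available at once.
Removing a strong signal is a single problem. A substantially new residual appears
only after many other samples have been processed, and the learner has to come
back to the sample to use it.

\section{Conclusion}\label{sec:conc}

The factor $d/\ell$ found in \cite{dsh} is the true price of forward-only learning
in the Gaussian linear model once the sample size is large enough. Before that,
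there are two further costs. The cost of correlated inputs can be cubic in the
dimension and does not depend on the order of the repetitions. The cost of a
strong signal falls by a factor $\ell$ if the repetitions are spaced out.

Our lower bounds do not cover $c_0d<\ell<d-1$. For $\ell\ge d-1$ all covariates can
be read off and least squares is available. We have also not determined the joint
dependence on $\kappa$ and $R$ when $R$ is large and $2<\kappa<(d/\ell)^2$.
Finally, \eqref{eq:white} and \eqref{eq:batch} store order $d^2$ numbers and are
not local update rules. It would be interesting to attain the same rates with
local rules, for instance by means of lateral connections.

\appendix

\section{Proving the lower bounds}\label{app:lower}

All lower bounds come from one Gaussian experiment. We compute the information
carried by a query and by a hint, bound the growth of a log-determinant, and then
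embed the regression problems into the experiment.

\subsection{Queries and hints}

Let $d/2\le p\le d$, $1\le q\le d$, $e^{-d}\le\eta^2\le1$ and $m=\ell+3$. The
parameter is $G=[B,\eta\beta]\in\R^{q\times(p+1)}$. Under the prior,
$B\in\R^{q\times p}$ and $\beta\in\R^q$ have independent entries
\[
B_{ij}\sim\cN\Big(0,\frac1{1600d}\Big),\qquad\beta_i\sim\cN\Big(0,\frac1{16q}\Big).
\]
Given $G$, the $n$ samples are independent copies of $(U,Z,V)$, where $(U,Z,W)$ is
standard normal in $\R^p\times\R\times\R^q$ and
\[
V=BU+\eta(\beta Z+W).
\]
A \emph{query} to a sample returns a chosen linear form in $(U,Z,V)$. The first
query to each sample is $Z$, and all these values are revealed at the start.
Further queries are adaptive, with at most $m$ queries per sample in total. By
discarding redundant queries and adding others, we may assume that every sample
receives exactly $m$ linearly independent queries.

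Consider a sample with $r$ queries and answers $z\in\R^r$. Collect the
coefficients of $(U,Z)$ in the columns of $a\in\R^{(p+1)\times r}$ and those of $V$
in the columns of $b\in\R^{q\times r}$. Define
\[
H=(a+G^\top b)^\top(a+G^\top b)+\eta^2b^\top b=F^\top F,
\]
where $F$ is upper triangular with positive diagonal, and put
\[
M=(a+G^\top b)F^{-1},\qquad N=bF^{-1},\qquad g=F^{-\top}z .
\]
This is the Gram--Schmidt procedure for the true covariance. A new query appends
a column to $M$ and $N$ and an entry to $g$, without changing the earlier ones.
Since the first query is $Z$, we have $Me_1=e_{p+1}$ and
\begin{equation}\label{eq:frame}
M^\top M+\eta^2N^\top N=\I,\qquad Ne_1=0,\qquad M^\top e_{p+1}=e_1,\qquad g_1=Z .
\end{equation}
In particular $\|M\|\le1$ and $\|N\|\le1/\eta$.

By induction over the queries, the samples remain independent given $G$ and the
past, and each has its Gaussian law conditioned on its own answers. Hence every
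new entry of $g$ is standard normal given $G$ and the past. The sample is chosen
before this entry is drawn, so the final vector $g$ of each sample is standard
normal in $\R^m$, whatever the order of the queries. As a function of $G$, the
likelihood of the answers is proportional to the product over all samples of
$(\det H)^{-1/2}\exp(-z^\top H^{-1}z/2)$.

Below, $\nabla$ is the gradient in $G$ with all observations and queries held
fixed. The \emph{score} of an observation is the gradient of its conditional
log-density given the past. Differentiating $H$ gives, for fixed $x\in\R^r$,
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla\log\det H=2NM^\top,\qquad
\nabla(x^\top Hx)=2N(Fx)(Fx)^\top M^\top,\\
\nabla(x^\top H^{-1}x)=-2N(F^{-\top}x)(F^{-\top}x)^\top M^\top .
\end{gathered}
\end{equation}
In the next two lemmas, $\E_\circ$ denotes expectation given $G$ and the past, and
$Q$ is any positive definite matrix determined by the past.

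\begin{lemma}\label{lem:query}
Let $\zeta$ be the score of the $r$th answer of a sample, $r\ge2$. Write
$g^\circ=(g_1,\dots,g_{r-1},0)^\top$. Then $\E_\circ\zeta=0$ and
\[
\E_\circ\|\zeta\|_Q^2\le(2\|g^\circ\|^2+2)\|Ne_r\|_Q^2+2\|Ng^\circ\|_Q^2,\qquad
\E_\circ\|\zeta e_{p+1}\|_Q^2=Z^2\|Ne_r\|_Q^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, the first $r$ answers have total score $N(gg^\top-\I)M^\top$.
Subtracting the same expression for $r-1$ answers gives
\[
\zeta=g_r\,N(e_rg^{\circ\top}+g^\circ e_r^\top)M^\top+(g_r^2-1)Ne_re_r^\top M^\top .
\]
Only $g_r$ is random under $\E_\circ$. The variables $g_r$ and $g_r^2-1$ are
centered and uncorrelated, with variances $1$ and $2$. Together with $\|M\|\le1$
this proves the inequality. By \eqref{eq:frame}, $\zeta e_{p+1}=g_rZNe_r$.
\end{proof}

The vectors $Ne_r$ and $Ng^\circ$ depend on $G$, so the learner does not know
them. A hint reveals a noisy version of such a vector. Take the first $r$ queries
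of a sample, and let $x\in\R^r$ and $\omega\ge0$ be determined by the past and not
both zero. Draw an independent vector $\gamma\in\R^r$ with density proportional to
$(1-\|\gamma\|^2)_+^m$, and define
\begin{equation}\label{eq:hint}
y=\frac{F^{-\top}x}{(x^\top H^{-1}x+\omega)^{1/2}},\qquad
h=F^{-1}(y+\gamma),\qquad v=bh=N(y+\gamma).
\end{equation}
We call $h$ the \emph{hint}. Since $\|y\|\le1$ and $\|\gamma\|\le1$, it always
satisfies
\begin{equation}\label{eq:cert}
\|ah+G^\top v\|=\|M(y+\gamma)\|\le2,\qquad\|v\|\le2/\eta .
\end{equation}

\begin{lemma}\label{lem:hint}
We have $\|Ny\|_Q^2\le\E_\circ\|v\|_Q^2$. If $y_1^2\le1/m$, the score $\zeta$ of the
hint satisfies $\E_\circ\zeta=0$ and
\[
\E_\circ\|\zeta\|_Q^2\le Cm^2\,\E_\circ\|v\|_Q^2,\qquad
\E_\circ\|\zeta e_{p+1}\|_Q^2\le Cm\,\E_\circ\|v\|_Q^2 .
\]
\end{lemma}

\begin{proof}
The vector $\gamma$ is rotation invariant and $\|\gamma\|^2$ has the
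$\mathrm{Beta}(r/2,m+1)$ distribution. Thus
$\E\gamma\gamma^\top=\I/(r+2m+2)$. With $T=\|N\|_Q^2$, this gives
\begin{equation}\label{eq:vlow}
\E_\circ\|v\|_Q^2\ge\|Ny\|_Q^2+\frac{T}{4m}.
\end{equation}
Put $u=y+\gamma=Fh$ and $t=x^\top H^{-1}x+\omega$. The density of $h$ is a constant
multiple of $(\det H)^{1/2}(1-\|\gamma\|^2)_+^m$, where
\[
\|\gamma\|^2=h^\top Hh-2t^{-1/2}h^\top x+1-\omega/t .
\]
By \eqref{eq:grad}, $\nabla t=-2tNyy^\top M^\top$. Using
$t^{-1/2}h^\top x=u^\top y$ and $\omega/t=1-\|y\|^2$, we obtain
\[
\nabla\|\gamma\|^2=2N\big(uu^\top-(1+\gamma^\top y)yy^\top\big)M^\top .
\]
With $\phi=2m/(1-\|\gamma\|^2)$, the score is therefore
\[
\zeta=N\Big(\I-\phi\,\gamma u^\top-\phi\,y\gamma^\top(\I-yy^\top)\Big)M^\top .
\]
The log-density of $\gamma$ has gradient $-\phi\gamma$, so
$\E[\phi\gamma\gamma^\top]=\I$ by partial integration. Also $\E[\phi\gamma]=0$ by
symmetry. Hence $\E_\circ\zeta=0$.

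Let $\widetilde\E$ refer to the density proportional to $(1-\|\gamma\|^2)_+^{m-2}$.
Since $r\le m$ and $m\ge4$,
\[
\E(1-\|\gamma\|^2)^{-2}=\frac{(r/2+m)(r/2+m-1)}{m(m-1)}\le\frac52 .
\]
Thus $\E[\phi^2f(\gamma)]\le10m^2\,\widetilde\E f(\gamma)$ for all $f\ge0$. For
every unit vector $e$,
\[
\widetilde\E(e^\top\gamma)^4=\frac3{(r+2m-2)(r+2m)}\le\frac3{m^2},
\]
and so $\widetilde\E\|N\gamma\|_Q^4\le3T^2/m^2$ by Minkowski's inequality. Now
\eqref{eq:frame} yields
\begin{align*}
\|\zeta\|_Q&\le\sqrt T+\phi\big(2\|N\gamma\|_Q+\|Ny\|_Q\big),\\
\zeta e_{p+1}&=-\phi\Big((y_1+\gamma_1)N\gamma+\big(\gamma^\top(\I-yy^\top)e_1\big)Ny\Big).
\end{align*}
By the Cauchy--Schwarz inequality and $y_1^2\le1/m$, the two second moments are at
most $Cm^2(\|Ny\|_Q^2+T/m)$ and $Cm(\|Ny\|_Q^2+T/m)$. The claim follows from
\eqref{eq:vlow}.
\end{proof}

\subsection{Growth of the posterior information}

We divide the experiment into steps. In each step, one or more queries are
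answered and a hint is generated. The hint is shown only if a coin lands heads.
The probability $\rho$ of heads is determined at the start of the step, and the
coin is otherwise independent of everything. The original learner ignores the
hints. They only enlarge the $\sigma$-algebra $\cF$ of observations, which
initially consists of $Z_1,\dots,Z_n$ and the learner's randomness.

Let $\pi$ be the posterior density of $(B,\beta)$ given $\cF$. Let $D$ be the
gradient in $\beta$ of the log-likelihood of all observations, including the shown
hints. For a weight $\Lambda\ge0$ and $\lambda=1600pd$, define
\[
S=\Big[\nabla_B\log\pi,\ \frac{\sqrt\Lambda}{\eta}D\Big]\in\R^{q\times(p+1)},
\qquad K=\lambda\I+\E[SS^\top\mid\cF].
\]
Initially $K=2\lambda\I$. An observation changes $S$ by its score, with the last
column multiplied by $\sqrt\Lambda$. By Lemmas~\ref{lem:query} and \ref{lem:hint},
these increments are square integrable and centered given $G$ and the past.

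For fixed observations, $H$ and $H^{-1}$ grow at most polynomially in $G$. Indeed,
the queries are linearly independent, and the covariance of $(U,Z,V)$ is a
polynomial in $G$ with constant determinant. Hence $\pi$ is continuously
differentiable, and $\pi$ and its gradient have Gaussian decay. This justifies the
partial integrations below.

\begin{lemma}\label{lem:step}
Let $(\cF,S,K)$ and $(\cF',S',K')$ refer to the start and the end of a step, and
set $Q=K^{-1}$. Let $\Omega$ be a random variable with $0\le\Omega\le\rho p^2/8$
such that $(\Omega,v)$ is independent of the coin given $\cF$. If
\[
\E\big[\|S'-S\|_Q^2\bigm|\cF\big]\le\E\big[\Omega\|v\|_Q^2\bigm|\cF\big]+\tau
\]
for some $\cF$-measurable $\tau$, then
\[
\E[\log\det K'-\log\det K\mid\cF]\le\frac8{p^2}\E[\Omega\mid\cF]+\tau .
\]
\end{lemma}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_q>0$ be the eigenvalues of $Q^{1/2}K'Q^{1/2}$ and put
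$\Delta=\sum_i(\mu_i-1-\log\mu_i)$. Every summand is nonnegative. Since $S'-S$ is
centered given $\cF$ and $G$, we have
$\E[K'\mid\cF]=K+\E[(S'-S)(S'-S)^\top\mid\cF]$. Therefore
\begin{equation}\label{eq:gap}
\E[\log\det K'-\log\det K\mid\cF]=\E\big[\|S'-S\|_Q^2\bigm|\cF\big]-\E[\Delta\mid\cF].
\end{equation}

Suppose that the hint is shown. Then $v$ and the vector $a^\circ$ of the first $p$
entries of $ah$ are $\cF'$-measurable. By \eqref{eq:cert},
$\|a^\circ+B^\top v\|\le2$ almost surely under the new posterior $\pi'$. The vector
field $B\mapsto Qv(a^\circ+B^\top v)^\top$ has divergence $p\|v\|_Q^2$. Partial
integration and the Cauchy--Schwarz inequality give
\[
p\|v\|_Q^2=-\E\big[v^\top Q(\nabla_B\log\pi')(a^\circ+B^\top v)\bigm|\cF'\big]
\le2(v^\top QK'Qv)^{1/2}\le2\sqrt{\mu_1}\,\|v\|_Q .
\]
Because $2\log\mu_1\le\mu_1$, we have $\mu_1\le2+2\Delta$. Hence
$\|v\|_Q^2\le8(1+\Delta)/p^2$ almost surely on the event of heads. By the
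independence of the coin,
\[
\E\big[\Omega\|v\|_Q^2\bigm|\cF\big]
=\frac1\rho\,\E\big[\Omega\|v\|_Q^2\mathbf 1(\text{heads})\bigm|\cF\big]
\le\frac8{p^2}\E[\Omega\mid\cF]+\E[\Delta\mid\cF].
\]
Inserting this into \eqref{eq:gap} completes the proof.
\end{proof}

\begin{proposition}\label{prop:growth}
There is an absolute constant $c_1>0$ with the following property. If
$m+\Lambda\le c_1d$, the hints can be chosen such that, at the end of the
experiment,
\begin{enumerate}
\item[(i)] for queries in any adaptive order,
\[
\E\log\det(K/\lambda)\le q\log2+\frac{Cnm(m+\Lambda)}{d^2},\qquad\E\|D\|^2\le Cnm;
\]
\item[(ii)] if $q=1$, $\Lambda=0$ and, after $Z_1,\dots,Z_n$ have been revealed,
the samples are queried one after the other,
\[
\E\log(K/\lambda)\le\log2+\frac{Cnm}{d^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Every query forms a step. Suppose that it is the $r$th query of its sample,
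and let $w=\|g^\circ\|^2$, so that $Z^2\le w$. Set $\rho=1\wedge((1+Z^2)/m)$. A
further fair coin, which is also observed, selects one of two hints. The first
uses all $r$ queries with $x=e_r$ and $\omega=0$, and then $Ny=Ne_r$. The second
uses the first $r-1$ queries, with $x$ the vector of their answers and
$\omega=m(1+Z^2)$. In that case
\[
Ny=\frac{Ng^\circ}{\sqrt{w+m(1+Z^2)}}.
\]
Both choices satisfy $y_1^2\le1/m$. By Lemma~\ref{lem:hint},
\[
\|Ne_r\|_Q^2+\frac{\|Ng^\circ\|_Q^2}{w+m(1+Z^2)}\le2\,\E\big[\|v\|_Q^2\bigm|\cF,G\big].
\]
The scores of the answer and of the hint are orthogonal. The hint is shown with
probability $\rho$, and $\rho(m^2+\Lambda m)\le(m+\Lambda)(1+Z^2)$.
Lemmas~\ref{lem:query} and \ref{lem:hint} thus give
\[
\E\big[\|S'-S\|_Q^2\bigm|\cF\big]\le\E\big[\Omega_0\|v\|_Q^2\bigm|\cF\big],\qquad
\Omega_0=C\big(w+(m+\Lambda)(1+Z^2)\big).
\]
Let $\Omega=\Omega_0\mathbf 1(w\le20d)$. For both possible values of $\rho$ we
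have $\Omega/\rho\le Cd(m+\Lambda)$, which is at most $p^2/8$ if $c_1$ is small.
By \eqref{eq:cert}, $\|v\|_Q^2\le4/(\eta^2\lambda)\le e^d$. So
Lemma~\ref{lem:step} applies with
\[
\tau=e^d\,\E[\Omega_0\mathbf 1(w>20d)\mid\cF].
\]
We sum over all steps and group the terms by sample. Sample $k$ is used in at most
$m$ steps. In each of them $w$ is at most the final value $w_k\sim\chi_m^2$ of
$\|g\|^2$ for this sample. The sum of the $\E\Omega$ is therefore at most
$Cnm(m+\Lambda)$. From $\E e^{w_k/4}=2^{m/2}$ we get $\PP(w_k>20d)\le e^{-4d}$. By
the Cauchy--Schwarz inequality, the sum of the $\E\tau$ is at most
$Cnm(m+\Lambda)e^{-d}$. This proves the first bound.

The increments of $D$ are $\eta$ times the last columns of the scores. We apply
the two lemmas with $Q=\I$ and use $\eta\|Ne_r\|\le1$ and $\eta\|v\|\le2$. The
conditional second moment of an increment is then at most
$Z^2+C\rho m\le C(1+Z^2)$. Summation gives the second bound.

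(ii) Now the remaining $m-1$ queries of a sample form one step, so $Q$ is fixed
while they are made. Let $w=\|g\|^2$ and $T=\|N\|_Q^2$ refer to all $m$ queries.
The partial sums of $\sum_rg_rNe_r$ form a martingale. For every $r$, this gives
$\E[\|Ng^\circ\|_Q^2\mid\cF]\le\E[T\mid\cF]$. By Lemma~\ref{lem:query}, the
answers contribute at most $\E[(2w+2+2m)T\mid\cF]$ to $\E[\|S'-S\|_Q^2\mid\cF]$.

If $b=0$, then $T=0$, and we generate no hint and put $v=0$. Otherwise we use the
hint with $x=b^\top$ and $\omega=0$. Since $q=1$, we have $y=N^\top/\|N\|$, so
$y_1=0$ and $\|Ny\|_Q^2=T$. With $\rho=1/m$, Lemma~\ref{lem:hint} yields
\[
\E\big[\|S'-S\|_Q^2\bigm|\cF\big]\le\E\big[\Omega_0\|v\|_Q^2\bigm|\cF\big],
\qquad\Omega_0=C(w+m).
\]
We truncate at $w\le20d$ as before and apply Lemma~\ref{lem:step}. Each of the $n$
steps contributes at most $Cm/d^2$.
\end{proof}

\subsection{Application to regression}

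We use Hardy's inequality. If $f\ge0$ is continuously differentiable on $\R^j$,
$j\ge3$, and $f$ and $\nabla f$ decay rapidly, then for every $x_0\in\R^j$
\begin{equation}\label{eq:hardy}
\int\frac{f(x)}{\|x-x_0\|^2}\,dx\le\frac1{(j-2)^2}\int_{\{f>0\}}\frac{\|\nabla f\|^2}{f}\,dx .
\end{equation}
It follows from $\operatorname{div}(x/\|x\|^2)=(j-2)/\|x\|^2$ by partial
integration and the Cauchy--Schwarz inequality. We also use that $\|B\|\le1/10$
with prior probability at least $1-2e^{-cd}$, see \cite[Section 7.3]{hdp}. From now
on, $\cF$, $\pi$, $D$ and $K$ refer to the end of the experiment.

\begin{proof}[Proof of Theorem~\ref{thm:cond}(i)]
A learner can ignore samples, so we may assume $n\ge d^2/\ell$. Take
$q=\lfloor d/2\rfloor$, $p=d-q$, $\eta^2=2/\kappa$ and
\[
X=\sqrt{5/8}\,(U,V),\qquad Y=Z .
\]
A replay learner is then a query strategy of the above form. The event
$\mathcal G=\{\|B\|\le1/10,\ \|\beta\|\le1/2\}$ has probability at least $19/20$.
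The covariance of $(U,V)$ is
\[
\begin{pmatrix}\I&0\\B&\I\end{pmatrix}
\begin{pmatrix}\I&0\\0&\eta^2(\I+\beta\beta^\top)\end{pmatrix}
\begin{pmatrix}\I&B^\top\\0&\I\end{pmatrix}.
\]
On $\mathcal G$ its eigenvalues lie in $[0.81\eta^2,1.52]$. Since $(X,Y)$ is
centered Gaussian and $\E Y^2=1$, the model belongs to $\cP(\kappa,1)$ on
$\mathcal G$.

We first reduce prediction to the estimation of $\beta$. With
$f(\beta)=\beta/(1+\|\beta\|^2)$, the regression function is
$f(\beta)^\top(V-BU)/\eta$. Let $\widehat f$ consist of the last $q$ entries of
$\eta\sqrt{5/8}\,\widehat\theta$. The coefficient of $W$ in
$X^\top(\widehat\theta-\theta_\star)$ is $\widehat f-f(\beta)$, so
$\cE(\widehat\theta)\ge\|\widehat f-f(\beta)\|^2$. On the ball of radius $1/2$, the
Jacobian of $f$ is symmetric with eigenvalues at least $0.48$. If $\widehat\beta$
minimizes $\|\widehat f-f(\cdot)\|$ over this ball, then
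\begin{equation}\label{eq:red}
\|\widehat\beta-\beta\|^2\le25\,\cE(\widehat\theta)\qquad\text{on }\mathcal G .
\end{equation}

Choose $\Lambda=\frac{c_1}2\big(\ell\vee\frac{d^3}{n\ell}\big)$. Then
$m+\Lambda\le c_1d$, and Proposition~\ref{prop:growth}(i) gives
\[
\E\log\det(K/\lambda)\le qL,\qquad L=C\Big(1+\frac{n\ell^2}{d^3}\Big).
\]
Since $K\succeq\lambda\I$, Markov's inequality shows that, with probability at
least $17/20$,
\[
\log\det(K/\lambda)\le20qL,\qquad\E[\|D\|^2\mid\cF]\le Cn\ell,\qquad
\E[\|\beta\|^2\mid\cF]\le5/4 .
\]
On this event at least $q/2$ eigenvalues of $K$ are at most $\lambda e^{40L}$. Let
$\Pi$ be the projection onto the corresponding eigenvectors, which is
$\cF$-measurable. From $K\succeq\Lambda\eta^{-2}\E[DD^\top\mid\cF]$ we obtain
\[
\E[\|\Pi D\|^2\mid\cF]\le\frac{\eta^2q\lambda}{\Lambda}e^{40L}
\le\frac{Cn\ell}{\kappa}e^{Cn\ell^2/d^3}.
\]
As $\nabla_\beta\log\pi=D-16q\beta$, it follows that
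\[
\E\big[\|\Pi\nabla_\beta\log\pi\|^2\bigm|\cF\big]
\le C\Big(d^2+n\ell\big(1\wedge\kappa^{-1}e^{Cn\ell^2/d^3}\big)\Big)
\le\frac{Cd^2}{\psi_C(n)} .
\]
We apply \eqref{eq:hardy} to $\pi$ along the range of $\Pi$ and integrate over the
remaining variables. This gives
$\E[\|\beta-\widehat\beta\|^{-2}\mid\cF]\le C/\psi_C(n)$. For small $c$, the
posterior probability of $\|\beta-\widehat\beta\|^2\le25c\,\psi_C(n)$ is thus at
most $1/20$ on the event above. By \eqref{eq:red},
\[
\PP\big(\mathcal G\cap\{\cE(\widehat\theta)>c\,\psi_C(n)\}\big)
\ge1-\tfrac3{20}-\tfrac1{20}-\tfrac1{20}=\tfrac34 .
\]
Hence the asserted bound holds for some parameter in $\mathcal G$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Write $u=n\ell^2/d^3$ and $x=\kappa\ell/(d\delta)$. If a learner reaches error
$\delta\le c_0<c$, then $c\,\psi_C(n)\le\delta$ by part (i). Thus
$n\ge cd^2/(\ell\delta)$ and $ue^{Cu}\ge cx$. The latter implies
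\[
e^{(C+1/c)u}\ge e^{Cu}(1+u/c)\ge1+x,
\]
that is, $u\gtrsim\log(1+x)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:space}]
Since $\cP(\kappa,1)\subseteq\cP(\kappa,R)$, the lower bound in \eqref{eq:main}
gives the term $d^2/(\ell\delta)$. If $\kappa\ge(d/\ell)^2$, then
$\kappa\ell/(d\delta)\ge\sqrt\kappa$, and it also gives $(d^3/\ell^2)\log\kappa$.
It remains to obtain the terms involving $\log R$. We may assume that $R$ exceeds
a large absolute constant, since otherwise they are dominated by
$d^2/(\ell\delta)$.

Take $p=d$, $q=1$, $\eta^2=1/R$, $\Lambda=0$ and
\[
X=U,\qquad Y=\frac V{2\eta}.
\]
Then $\Sigma=\I$, $\theta_\star=B^\top/(2\eta)$ and $\sigma^2=(1+\beta^2)/4$. This
model lies in $\cP(2,R)$ with prior probability at least $19/20$. Reading a label
is now a query. Together with $Z$ and the forward passes, each sample receives at
most $m$ queries. By Proposition~\ref{prop:growth}, $\E\log(K/\lambda)\le L$, where
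\[
L=\log2+\frac{Cn\ell^2}{d^2}\ \text{ for replay learners},\qquad
L=\log2+\frac{Cn\ell}{d^2}\ \text{ for consecutive learners}.
\]
Hence $K\le\lambda e^{20L}$ with probability at least $19/20$. If
$\cE(\widehat\theta)\le1$, then $\|B^\top-2\eta\widehat\theta\|^2\le4/R$. By
\eqref{eq:hardy} in the variable $B$, this event has posterior probability at most
$4K/(R(d-2)^2)$. A successful learner therefore satisfies
\[
\frac23\cdot\frac{19}{20}\le\frac1{20}+\frac{Ce^{20L}}R .
\]
Thus $20L\ge\log R-C$, which proves both bounds.
\end{proof}

\section{Analysis of the estimators}\label{app:upper}

Recall that $A=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. For an iterate $\theta$, write
$z=\Gamma^{1/2}(\theta-\theta_\star)$, so that $\cE(\theta)=z^\top Az$. Each
procedure is analyzed conditionally on the preceding ones. For a batch, define
$\widehat A=n_0^{-1}\sum_k\widehat X_k\widetilde X_k^\top$.

\begin{lemma}\label{lem:conc}
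Let $A\preceq\I$ and let $C_0$ be large enough. In a whitening round and in a
batch, $\|\widehat A-A\|\le1/8$ with probability at least $1-e^{-d}$.
\end{lemma}

\begin{proof}
Symmetrization does not increase the error, so we ignore it. Fix unit vectors
$u,v$, and write $u_I$ for the restriction of $u$ to a block $I$. Then
$u^\top(\widehat A-A)v$ is a sum of independent centered products of Gaussian
variables. Their subexponential norms are at most $C\|u_I\|\|v_{I'}\|/n_0$ in a
whitening round and $C\|u_I\|/n_0$ in a batch. In both cases, the largest norm and
the sum of the squared norms are at most $C/n_0$. Bernstein's inequality
\cite[Theorem 2.8.1]{hdp} gives
\[
\PP\big(|u^\top(\widehat A-A)v|>1/16\big)\le2e^{-cn_0}.
\]
The spectral norm is at most twice the maximum over $u,v$ in a $1/4$-net of the
sphere with at most $9^d$ points. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:white}
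After $J$ whitening rounds, $(2+\kappa2^{-J})^{-1}\I\preceq A\preceq\I$ with
probability at least $1-Je^{-d}$.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be the matrix after $j$ rounds. If $\Sigma\preceq\Gamma_j$ and
$\|\widehat A-A\|\le1/8$, then \eqref{eq:white} gives
\[
\Sigma+\tfrac18\Gamma_j\preceq\Gamma_{j+1}\preceq\Sigma+\tfrac12\Gamma_j .
\]
By induction and Lemma~\ref{lem:conc},
$\Sigma\preceq\Gamma_J\preceq2\Sigma+2^{-J}\I\preceq(2+\kappa2^{-J})\Sigma$ with the
stated probability.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $\I/3\preceq A\preceq\I$ and $1\le R\le e^d$. Start at $\theta=0$ and run
$\lceil3\log(12R)/E\rceil$ batches with $E$ epochs each. Then $\cE(\theta)\le1$
with probability at least $9/10$.
\end{lemma}

\begin{proof}
An epoch of \eqref{eq:batch} maps $z$ to $(\I-\widehat A)z+\nu$, where
$\nu=n_0^{-1}\sum_k\varepsilon_k\widehat X_k$ satisfies $\E\|\nu\|^2\le d/n_0$.
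There are at most $Cd$ batches. By Lemma~\ref{lem:conc}, with probability at least
$19/20$ all of them satisfy $\|\I-\widehat A\|\le2/3+1/8\le4/5$. This is a bound on
the spectral norm, so it applies although $z$ depends on the batch.

Let $t\ge3\log(12R)$ be the total number of epochs and $\nu_i$ the noise vector of
epoch $i$. Initially $\|z\|^2\le3R$. On the event above, the final iterate satisfies
\[
\|z\|\le(4/5)^t\sqrt{3R}+\sum_{i=1}^t(4/5)^{t-i}\|\nu_i\| .
\]
The first term is at most $1/2$. The sum has expectation at most $5\sqrt{d/n_0}$,
so for large $C_0$ it is at most $1/2$ with probability at least $19/20$. Finally,
$\cE(\theta)\le\|z\|^2$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\I/\kappa'\preceq A\preceq\I$, $\cE(\theta_0)\le1$ and
$x=9\kappa'd^2/(\ell n_1)\le1$. Then the estimator \eqref{eq:avg} satisfies
$\E\,\cE(\overline\theta)\le4x$.
\end{lemma}

\begin{proof}
Put $L=9d^2/\ell$. The recursion reads $z_k=z_{k-1}-G_k/L$, where
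\[
G_k=\frac1\ell\sum_{r=1}^\ell\widetilde\xi_{k,r}\widetilde\xi_{k,r}^\top
\widetilde X_k(\widetilde X_k^\top z_{k-1}-\varepsilon_k)
\]
and the $\widetilde\xi_{k,r}=\Gamma^{1/2}\xi_{k,r}$ are standard normal. Given the
past, with $z=z_{k-1}$, the vector $G_k$ has mean $Az$. The formula for Gaussian
fourth moments shows that its second moment is
\[
\Big(1+\frac{d+1}\ell\Big)\Big((\sigma^2+z^\top Az)\tr A+2z^\top A^2z\Big)
\le L(1+z^\top Az).
\]
With $a_k=\E z_k^\top Az_k$, we obtain
$\E\|z_k\|^2\le\E\|z_{k-1}\|^2+(1-a_{k-1})/L$. Since $\|z_0\|^2\le\kappa'$, summation
gives $\sum_{k<n_1}a_k\le n_1+L\kappa'$. The martingale differences
$\zeta_k=G_k-Az_{k-1}$ thus satisfy
$\sum_{k\le n_1}\E\|\zeta_k\|^2\le L(2n_1+L\kappa')$.

Let $\Phi_j=\sum_{i=0}^{j-1}(\I-A/L)^i$. Solving the recursion yields
\[
\sum_{k=0}^{n_1-1}z_k=\Phi_{n_1}z_0-\frac1L\sum_{k=1}^{n_1-1}\Phi_{n_1-k}\zeta_k .
\]
The matrix $\Phi_j$ commutes with $A$, and $0\preceq\Phi_j\preceq j\I$ and
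$\Phi_j\preceq LA^{-1}$. Hence $\|\Phi_jA\Phi_j\|\le jL\wedge\kappa'L^2$. By
orthogonality of the summands,
\[
\E\,\cE(\overline\theta)\le\frac{L\kappa'}{n_1}
+\frac{\kappa'L(2n_1+L\kappa')}{n_1^2}=3x+x^2\le4x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}(ii) and of the upper bound in \eqref{eq:main}]
Run as many whitening rounds as $\lfloor n/2\rfloor$ samples allow, but at most
$\lceil\log_2\kappa\rceil$. Call their number $J$. By Lemma~\ref{lem:white}, with
probability at least $19/20$ we have $\I/\kappa'\preceq A\preceq\I$, where
\[
\kappa'=2+\kappa2^{-J}\le3+2\kappa e^{-cn\ell^2/d^3}.
\]
Let $n_1=\lceil n/2\rceil$ and define $x$ as in Lemma~\ref{lem:avg}. If $x>1$,
return zero, which has error at most one. Otherwise run \eqref{eq:avg} from
$\theta_0=0$. By Markov's inequality, $\cE(\widehat\theta)\le40(1\wedge x)$ with
total probability at least $17/20$. This proves (ii).

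For \eqref{eq:main}, write $u=n\ell^2/d^3$ and $x'=\kappa\ell/(d\delta)$. We have
$C\psi_c(n)\le\delta$ as soon as $n\ge2Cd^2/(\ell\delta)$ and $ue^{cu}\ge2Cx'$. Since
$(1+x')\log(1+x')\ge x'$, the second condition holds for
$u\ge(2C\vee c^{-1})\log(1+x')$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:space}]
If $\kappa=2$, keep $\Gamma=\I$. Otherwise run $\lceil\log_2\kappa\rceil$ whitening
rounds, which use at most $C(d^3/\ell^2)\log\kappa$ samples. In both cases
$\I/3\preceq A\preceq\I$ with probability at least $19/20$.

Next apply Lemma~\ref{lem:batch}, with $E=1$ for the consecutive learner and
$E=s\ge\ell/2$ for the replay learner. This uses at most
\[
C\frac{d^2}{\ell}\Big(1+\frac{\log R}{E}\Big)
\]
samples. Finally, run \eqref{eq:avg} from the resulting point with
$n_1=\lceil1080d^2/(\ell\delta)\rceil$. By Lemma~\ref{lem:avg} with $\kappa'=3$ and
Markov's inequality, this stage reaches error $\delta$ with probability at least
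$9/10$. The total failure probability is at most $1/4$.
\end{proof}

\end{document}
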